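# Estimation from relative measurements over one-way links: limits and constructions for linear time-invariant algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The broadcast algorithm of Carli, Carron, Schenato and Todescato computes the least-squares estimate from noisy relative measurements with packets and memory that do not grow with the network. It needs every link to work in both directions. We determine how far linear time-invariant broadcast algorithms can relax this assumption, on a strongly connected network with reliable links in which a node hears only the nodes it has measured.

Let $\kappa$ be the largest ratio, over all cuts, between the numbers of nodes transmitting across the cut in the two directions. Let $\Delta$ be the largest number of listeners of a node. The least number of scalars per packet lies between $\kappa-1$ and $\lceil\Delta(\kappa+1)\rceil+1$. On a balanced digraph $\Delta+1$ scalars suffice, however long its cycles are. The construction converges exponentially from every initial state, with gains tuned to the communication protocol. Some tuning is unavoidable. On a balanced digraph with $N$ nodes and $\Delta=2$, an algorithm whose expected state converges correctly for all initial states and all transmission probabilities needs average memory at least $N/18$.

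## I. Introduction

Localization, sensor calibration and clock synchronization all require a network to recover node variables from noisy measurements of their differences. An algorithm for this task is *scalable* if the packets and the memory of each node stay bounded as the network grows. Carli, Carron, Schenato and Todescato [1], [2] gave such an algorithm for networks of bounded degree, called a-CL. It is linear and time-invariant, one node broadcasts at a time, and it converges exponentially to a solution of

$$\min_x\ \sum_{j\to i} R_{ij}^{-1}(x_i-x_j-z_{ij})^2. \tag{1}$$

The measurement graph in [1] is directed, but communication is assumed possible in both directions along each edge. This matters because each term of (1) contributes to the gradient at both of its endpoints. If $i$ hears $j$ but $j$ does not hear $i$, then $j$ cannot evaluate its own component of the gradient.

The closest earlier work on this difficulty is by Barooah, Hespanha and Swami [3]. They showed that, under asymmetric communication, the usual iterations converge to an unbiased but suboptimal estimate, and that local information alone does not in general yield the optimal one. On strongly connected digraphs, optimality can be recovered by letting every node estimate the whole vector $x$, as in [4]. One can also keep copies of each variable along suitable directed subgraphs, as in [5]. The cost of the first approach grows with the number of nodes, and that of the second with the length of the return paths.

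This paper characterizes the one-way networks on which a scalable linear time-invariant solution exists. It makes three contributions.

1. Every such algorithm needs at least $\kappa-1$ scalars per packet, where $\kappa$ is the cut imbalance defined in (3). This holds for all covariances and any amount of memory.
2. A new algorithm attains this bound up to a factor of the order of the degree. It uses a family of cycles chosen in advance, and its packets and memory do not depend on their lengths. It converges under both protocols of [1], with gains that depend on the protocol and with an explicit rate in the random case.
3. The gains of a-CL do not depend on the transmission probabilities. Over one-way links, keeping this property together with convergence from every initial state can raise the memory per node from a constant to order $N$.

Several tools are classical. Rank bounds across a cut are standard in decentralized control and network coding [6], [7]. The quantity $\kappa$ is a node version of the imbalance of Ene, Miller, Pachocki and Sidford [8], who also relate imbalance to circulations. Lemma IV.3 adapts the argument of Fisher and Fuller [9]. Section V builds on the root-locus fact that a small gain cannot stabilize three integrators in a loop.

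The lower bounds concern linear time-invariant algorithms only. An algorithm with counters or time-varying coefficients can, for example, split a long packet over several transmissions.

## II. Problem Formulation

Let $\mathcal G=(V,\mathcal E)$ be a strongly connected digraph on $N\ge2$ nodes, without self-loops. A *link* $j\to i$ has tail $j$ and head $i$. It means that node $i$ holds the measurement

$$z_{ij}=x_i-x_j+n_{ij}$$

and receives, without losses, whatever $j$ broadcasts. We then call $i$ a *listener* of $j$. The unknowns are scalar, and the noise $n_{ij}$ has variance $R_{ij}>0$.

Define $A$ by $(Ax)_{j\to i}=x_i-x_j$, and put $R=\operatorname{diag}(R_{ij})$ and $L=A^TR^{-1}A$. The *optimal estimates* are the minimizers of (1), that is, the solutions of

$$Lx^*=A^TR^{-1}z. \tag{2}$$

They differ by multiples of the all-ones vector $\mathbf 1$.

We write $\lambda_2$ for the smallest positive eigenvalue of $L$ and $R_{\min}$ for the smallest variance. The largest number of listeners of a node is $\Delta$, and the largest number of links incident on a node is $d$. The digraph is *balanced* if each node has as many incoming as outgoing links. Norms are Euclidean.

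One node transmits at each iteration, according to one of the two protocols of [1].

- Under *uniformly persistent* communications with window $\tau\ge N$, every node transmits at least once in any $\tau$ consecutive iterations.
- Under *randomly persistent* communications, the transmitters are drawn independently, node $i$ having probability $\beta_i>0$. We put $\beta_{\min}=\min_i\beta_i$.

**Definition II.1.** In a *linear algorithm with packet length $B$*, node $i$ has a state $s_i\in\mathbb R^{m_i}$. Its measurements are coordinates of $s_i$ that never change, and its estimate $\hat x_i$ is a fixed linear function of $s_i$. When node $j$ transmits, it sends $y=H_js_j\in\mathbb R^B$, and

$$s_j\leftarrow F_{jj}s_j,\qquad s_i\leftarrow F_{ij}s_i+G_{ij}y\quad\text{for each listener } i\text{ of }j.$$

All other states are unchanged. The matrices are constant. They may depend on the whole graph, on the covariances, and on $\tau$ or $\beta$, but not on $z$. We call $m_i$ the *memory* of node $i$.

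A transmission by $j$ thus multiplies the stacked state $s$ by a matrix $Q_j$.

**Definition II.2.** A linear algorithm is *exact* if each node can initialize its state as a linear function of its own measurements so that, for all $z$, $i$ and $j$,

$$\hat x_i(k)-\hat x_j(k)\to x_i^*-x_j^*.$$

In the uniform case this is required for every admissible schedule. In the random case it is required only of the expected values. For a given graph, covariances and protocol, $B^*$ is the least packet length of an exact algorithm.

For $S\subseteq V$, let $\partial S$ be the set of nodes in $S$ that have a listener outside $S$. Write $S^c=V\setminus S$ and $\partial S^c=\partial(S^c)$. The *cut imbalance* of $\mathcal G$ is

$$\kappa=\max_{\emptyset\ne S\subsetneq V}\frac{|\partial S^c|}{|\partial S|}. \tag{3}$$

## III. A lower bound on the packet length

The measurements held in a set $S$ influence the optimal estimates outside $S$. We compare the rank of this influence with what the nodes of $\partial S$ can transmit.

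**Lemma III.1.** Let $\emptyset\ne S\subsetneq V$, and restrict $z$ to vanish on all links with head outside $S$. Let $X$ be the linear map that sends $z$ to the restriction of $x^*$ to $S^c$, modulo constants. Then

$$\operatorname{rank}X\ge|\partial S^c|-|\partial S|.$$

*Proof.* Consider the undirected graph on $S\cup\partial S^c$ formed by the links with head in $S$. Each of its components contains a node of $S$. Follow a directed path from that node to $S^c$, stopping just before it first leaves $S$. This shows that the component contains a node of $\partial S$.

There are therefore at most $|\partial S|$ components, and the incidence matrix of this graph has rank at least $|S|+|\partial S^c|-|\partial S|$. That rank is the dimension of the space of vectors $A^TR^{-1}z$. By (2), the corresponding classes of $x^*$ modulo constants form a space of the same dimension. Restriction to $S^c$, modulo constants, has a kernel of dimension $|S|$. ∎

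**Lemma III.2.** Let $Q$ be partitioned into $2\times2$ blocks with square diagonal blocks, and suppose $\operatorname{rank}Q_{21}\le\varrho$. If $C[Q^k]_{21}E\to X$ for fixed matrices $C$ and $E$, then $\operatorname{rank}X\le\varrho$.

*Proof.* For small $t$, put $Z=(I-tQ)^{-1}$. The $(2,1)$ block of $(I-tQ)Z=I$ gives

$$Z_{21}=t(I-tQ_{22})^{-1}Q_{21}Z_{11},$$

so $\operatorname{rank}Z_{21}\le\varrho$. The series $X(t)=\sum_kt^kC[Q^k]_{21}E$ has bounded coefficients and is analytic for $|t|<1$. Near zero it equals $CZ_{21}E$, so its minors of order $\varrho+1$ vanish identically. By Abel's theorem, $(1-t)X(t)\to X$ as $t\uparrow1$. Hence the same minors of $X$ vanish. ∎

**Proposition III.3.** Under either protocol, every exact linear algorithm has $B\ge\kappa-1$.

*Proof.* Fix $S$. Let block 1 consist of the states in $S$, and block 2 of the others. The block $[Q_j]_{21}$ is zero unless $j\in\partial S$. In that case it factors through $H_j$ and has rank at most $B$.

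In the random case put $Q=\sum_j\beta_jQ_j$, which governs the expected state. In the uniform case use the round-robin schedule, sampled once per period, and put $Q=Q_N\cdots Q_1$. The rank of the $(2,1)$ block is subadditive under sums. It is also subadditive under products, because

$$[Q'Q'']_{21}=Q'_{21}Q''_{11}+Q'_{22}Q''_{21}.$$

In both cases, therefore, $\operatorname{rank}Q_{21}\le B|\partial S|$.

Restrict $z$ as in Lemma III.1. The initial state is zero outside $S$ and equals $Ez$ in $S$, for some $E$. Let $C$ read the differences between the estimates in $S^c$. Exactness gives $C[Q^k]_{21}E\to X$. The two lemmas now yield $B|\partial S|\ge|\partial S^c|-|\partial S|$. ∎

**Remark III.4.** In [1] the nodes exchange their measurements before the iteration starts. Suppose we allow any preliminary linear phase in which each node broadcasts at most $B_0$ scalars. Restrict $z$ further so that the scalars sent by $\partial S$ in that phase vanish. This lowers the rank of $X$ by at most $B_0|\partial S|$, and the same proof gives $B+B_0\ge\kappa-1$.

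## IV. An asynchronous solution over one-way links

The gradient of (1) at a node involves the residuals of its outgoing links, which only its listeners can compute. In the algorithm below the node guesses these residuals and broadcasts trial values. A listener can see the error in a trial value, but cannot report it back. Instead it adds the error to the trial value that it sends on the next link of a cycle, and slowly accumulates it in its own guess. One change of sign on each cycle makes all the guesses converge.

We first choose the cycles.

**Lemma IV.1.** There is a family of simple directed cycles, possibly with repetitions, that covers every link and passes at most $f=\lceil\Delta(\kappa+1)\rceil$ times through each node. If $\mathcal G$ is balanced, one can take $f=\Delta$.

The proof is in Appendix A.

Fix any covering family that passes at most $f$ times through each node. Let $\ell\le N$ be the length of its longest cycle. A *lane* is a pair consisting of a cycle of the family and a link on it. For a lane $e$, let $e^-$ be the preceding lane on the same cycle. Choose signs $\eta_e=\pm1$ with exactly one minus sign on each cycle.

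Declare one lane of each link *primary*, and put

$$\phi_e=\begin{cases}R_{ij}^{-1}(\hat x_i-\hat x_j-z_{ij})&\text{if $e$ is the primary lane of } j\to i,\\0&\text{if $e$ is not primary.}\end{cases}$$

The *one-way localization* algorithm, OWL for short, has constant gains $h_e^u,h_e^g,h_i^x$ and runs as follows.

**Processor states.** Node $i$ stores its measurements and $\hat x_i$. For each lane $e$ leaving $i$, it stores a trial value $u_e$ and a guess $g_e$. It also keeps the last received value of $\hat x_j$ for each link $j\to i$, and of $u_e$ for each lane entering $i$.

**Initialization.** All variables other than the measurements are arbitrary.

**Transmission iteration.** The transmitting node $i$ uses its stored copies to perform the following updates simultaneously, the first two for every lane $e$ leaving $i$:

$$\begin{aligned}
u_e&\leftarrow u_e+h_e^u\,\big[g_e+\eta_e(u_{e^-}-\phi_{e^-})-u_e\big],\\
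g_e&\leftarrow g_e+h_e^g\,\big[\eta_e(u_{e^-}-\phi_{e^-})\big],\\
\hat x_i&\leftarrow\hat x_i-h_i^x\Big[\sum_{\substack{e\text{ primary}\\\text{entering }i}}\phi_e-\sum_{\substack{e\text{ primary}\\\text{leaving }i}}g_e\Big].
\end{aligned}\tag{4}$$

It then broadcasts the new values of $\hat x_i$ and of its variables $u_e$.

**Update iteration.** The listeners of $i$ overwrite their copies.

OWL is a linear algorithm with packet length at most $f+1$ and memory at most $5f+1$. The variables in (4) change only when their owner transmits. Hence a copy has a constant error until the first transmission of the owner, and is correct from then on.

To write (4) in vector form, define $U$ by $(Uy)_e=\eta_ey_{e^-}$. Let $(Dy)_i$ be the sum of $y_e$ over the primary lanes leaving $i$. Put

$$\begin{gathered}
v=u-\phi,\qquad\delta=g-\phi,\qquad q=A^TR^{-1}(A\hat x-z),\\
p=\delta-(I-U)v,\qquad r=q-D\delta.
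\end{gathered}\tag{5}$$

When the copies are correct, the three brackets in (4) are the components of $p$, $Uv$ and $r$.

For an optimal estimate $x^*$, let $\phi^*$ be the value of $\phi$ at $x^*$, and put

$$\xi=(u-\phi^*,\ g-\phi^*,\ \hat x-x^*).$$

Every vector in (5) is a linear function of $\xi$.

The matrix $U$ is orthogonal. On a cycle of length $n$ it satisfies $U^n=-I$, so there $(I-U)^{-1}=\frac12\sum_{k<n}U^k$. Orthogonality also gives $2\langle y,(I-U)y\rangle=\|(I-U)y\|^2$. Consequently $K=(I-U)^{-1}$ satisfies

$$\|K\|\le\ell,\qquad K+K^T=I,\qquad K-I=UK. \tag{6}$$

### A. Convergence under uniformly persistent communications

**Proposition IV.2.** For every $\tau\ge N$ there are gains with the following property. For every schedule with window $\tau$ and every initial state, the estimates of OWL converge exponentially to an optimal estimate. The rate can be chosen independently of the schedule.

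We use the following lemma, proved in Appendix B.

**Lemma IV.3.** Let $M$ be a real square matrix with positive leading principal minors, and let $\tau\ge1$. There are a positive diagonal matrix $\Gamma$, a positive definite quadratic form $J$ and a constant $c>0$ such that

$$\dot J\le-c\|\xi\|^2\quad\text{along}\quad\dot\xi=-T\Gamma M\xi$$

for every diagonal matrix $T$ with entries in $[1,\tau]$.

*Proof of Proposition IV.2.* Set $h_1^x=0$, and choose $x^*$ with $x_1^*=\hat x_1(0)$. Delete the corresponding coordinate from $\xi$ and from $r$. Define $M$ by $M\xi=(-p,-Uv,r)$. Its leading block, which acts on the variables $u$ and $g$, is

$$\begin{bmatrix}I-U&-I\\-U&0\end{bmatrix}.$$

Block elimination gives three pivots. The first is $I-U$. The second is $-UK=K^T$. To find the third, set $p=0$ and $Uv=0$. Then $\delta=0$ and $r=q$, so the third pivot is $L$ without its first row and column.

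Each pivot has positive definite symmetric part, and hence positive leading principal minors. By Schur's determinant formula, the leading principal minors of $M$ are positive.

Take $\Gamma$ and $J$ from Lemma IV.3, and let the remaining gains be the diagonal entries of $h\Gamma$. After the first $\tau$ iterations all copies are correct. Each later window of $\tau$ iterations multiplies $\xi$ by

$$I-hT\Gamma M+O(h^2).$$

Here the diagonal matrix $T$ counts the transmissions of the owner of each variable, so its entries lie in $[1,\tau]$. There are finitely many possible windows. For a sufficiently small $h>0$, all of them contract $J$ by a common factor smaller than one. ∎

This proof may give very small gains, and we claim no quantitative rate for this protocol.

### B. Convergence under randomly persistent communications

Here the gains are explicit. Put

$$\theta=\frac1{200},\qquad\gamma=\frac{\theta}{\ell^2},\qquad\epsilon=\frac{\theta\gamma R_{\min}}{2d},\qquad h_i=\theta\,\frac{\beta_{\min}}{\beta_i}.$$

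For node $i$ and each lane $e$ leaving it, choose

$$h_e^u=h_i,\qquad h_e^g=\gamma h_i,\qquad h_i^x=\epsilon h_i. \tag{7}$$

**Proposition IV.4.** With the gains (7), and from every initial state, the estimates of OWL converge almost surely to a random optimal estimate $\hat x(\infty)$. Moreover,

$$\mathbb E\|\hat x(k)-\hat x(\infty)\|^2\le C\rho^k,\qquad\rho=1-\frac{\theta^3}{4}\cdot\frac{\beta_{\min}R_{\min}\lambda_2}{d\,\ell^2},$$

where $C$ may depend on the network and the initial state, but not on $k$.

The main estimate is proved in Appendix C.

**Lemma IV.5.** There is a quadratic form $J(\xi)$, bounded below by a positive multiple of $\|\delta\|^2+\|v\|^2+\|q\|^2$, with the following property. One random iteration with gains (7) and correct copies maps any $\xi$ to a vector $\xi^+$ with $\mathbb EJ(\xi^+)\le\rho J(\xi)$.

*Proof of Proposition IV.4.* Incorrect copies add a perturbation to each iteration. It is bounded in terms of the initial copy errors, and it vanishes once every node has transmitted. At iteration $k$ it is therefore nonzero with probability at most $N(1-\beta_{\min})^k$.

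Since $J$ is positive semidefinite, Minkowski's inequality gives

$$\sqrt{\mathbb EJ(\xi(k+1))}\le\sqrt{\rho\,\mathbb EJ(\xi(k))}+C'(1-\beta_{\min})^{k/2}.$$

As $\rho>1-\beta_{\min}$, it follows that $\mathbb EJ(\xi(k))=O(\rho^k)$.

By (4) and (5), the increments of $\hat x$ then have root mean square $O(\rho^{k/2})$. Summing them gives almost sure convergence and the stated bound. The limit has $q=0$, so it is optimal. ∎

Combining these results with Proposition III.3 gives the characterization.

**Theorem IV.6.** For every strongly connected $\mathcal G$, all covariances, and every window $\tau\ge N$ or positive probability vector $\beta$,

$$\kappa-1\ \le\ B^*\ \le\ \lceil\Delta(\kappa+1)\rceil+1.$$

If $\mathcal G$ is balanced, then $B^*\le\Delta+1$. In particular, a family of networks of bounded degree admits exact linear algorithms with bounded packets and bounded memory if and only if its cut imbalance is bounded.

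## V. Gains that do not depend on the transmission probabilities

The gains (7) depend on $\beta$, while those of a-CL do not. This section shows that the dependence cannot be removed by a better design.

Call a linear algorithm *oblivious* if the same matrices work for every positive probability vector $\beta$, in the following sense. From every initial state, $\mathbb Es(k)$ converges to a state whose estimates are optimal.

For $n\ge2$, let $\mathcal D_n$ be the ring of $n$ diamonds. It has $N=3n$ nodes $a_k,b_k,c_k$, equal covariances, and links

$$c_{k-1}\to a_k\to c_k,\qquad c_{k-1}\to b_k\to c_k\qquad(1\le k\le n),$$

where $c_0=c_n$. It is balanced with $\Delta=2$. For each given $\beta$, OWL therefore needs only three scalars per packet and memory at most eleven.

**Theorem V.1.** Every oblivious linear algorithm on $\mathcal D_n$, whatever its packet length, satisfies

$$\frac1N\sum_im_i\ge\frac N{18}.$$

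*Proof.* We make the node $c_n$ transmit rarely. Put

$$M_0=\sum_{j\ne c_n}(I-Q_j),\qquad M_1=I-Q_{c_n},\qquad M(t)=M_0+tM_1.$$

For $t>0$, give $c_n$ probability $t/(N-1+t)$ and every other node probability $1/(N-1+t)$. The expected update matrix is $I-M(t)/(N-1+t)$, and its powers converge. Thus zero is a semisimple eigenvalue of $M(t)$, and all other eigenvalues have positive real part. Every state in $\ker M(t)$ has optimal estimates.

Write

$$\det(\mu I-M(t))=\mu^{n_0}P(\mu,t),$$

where $P$ is a polynomial and $P(0,t)\not\equiv0$. For all small $t>0$ we have $\dim\ker M(t)=n_0$. The degree of $P$ in $t$ is at most $\operatorname{rank}M_1$.

*Step 1: at least $n$ roots of $P(\cdot,t)$ tend to zero with $t$.* Subtract the equations (2) at $a_k$ and $b_k$. This shows that the functional

$$\psi_k(s)=z_{c_ka_k}-z_{c_kb_k}-z_{a_kc_{k-1}}+z_{b_kc_{k-1}}+2(\hat x_{a_k}-\hat x_{b_k})$$

vanishes on every state with optimal estimates. Take a convergent sequence of orthonormal bases of $\ker M(t)$ with $t\downarrow0$. Its limit spans an $n_0$-dimensional subspace of $\ker M_0$ on which every $\psi_k$ vanishes.

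Let $\mathcal K$ be the generalized kernel of $M_0$, and let $\Pi$ be the spectral projection onto it. In the node order $a_1,b_1,c_1,\dots,a_n,b_n,c_n$, the matrix $M_0$ is block lower triangular. Its rows corresponding to measurements are zero. Since $\Pi$ is a polynomial in $M_0$ with constant term one, it is block lower triangular and preserves the measurements.

Let $s^{(k)}$ be the state with $z_{c_ka_k}=1$ and all other coordinates zero. Then $\Pi s^{(k)}$ vanishes at every node preceding $c_k$. Hence

$$\psi_j(\Pi s^{(k)})=0\quad(j<k),\qquad\psi_k(\Pi s^{(k)})=1.$$

So the $n$ functionals $\psi_k$ are independent on $\mathcal K$, while vanishing on an $n_0$-dimensional subspace of it. Therefore $\dim\mathcal K\ge n_0+n$. Equivalently, $P(\mu,0)$ has a zero of order at least $n$ at $\mu=0$.

*Step 2: each of these roots is $O(\sqrt t)$.* By Puiseux's theorem, the roots are convergent power series in fractional powers of $t$, and every determination of such a series is again a root [11, Ch. II, §1]. No root vanishes identically. A root tending to zero therefore has a leading term $\alpha t^{k_1/k_2}$, where $\alpha\ne0$ and $k_1,k_2$ are coprime positive integers.

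Its other determinations have leading terms $\alpha\omega t^{k_1/k_2}$, where $\omega$ ranges over all $k_2$-th roots of unity. If $k_2\ge3$, one of the numbers $\alpha\omega$ has negative real part. Then $M(t)$ has an eigenvalue with negative real part for small $t>0$, which is impossible. Thus $k_2\le2$ and $k_1/k_2\ge1/2$.

*Step 3: counting memory.* Up to sign, $P(0,t)$ is the product of the roots, and all roots stay bounded as $t\downarrow0$. Steps 1 and 2 give $P(0,t)=O(t^{n/2})$. Since this polynomial is nonzero, its degree is at least $n/2$.

A transmission by $c_n$ changes only the states of $c_n$, $a_1$ and $b_1$. Hence

$$m_{c_n}+m_{a_1}+m_{b_1}\ge\operatorname{rank}M_1\ge n/2.$$

The same argument applies to each of the $n$ disjoint triples $\{c_{k-1},a_k,b_k\}$. The total memory is at least $n^2/2=N^2/18$. ∎

**Remark V.2.** The order $N$ is attained. Each node can keep a copy of all $4n$ measurements, each refreshed along a fixed spanning tree directed away from its owner. It then outputs its own coordinate of the minimum-norm solution of (2).

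## VI. Examples

**Example VI.1 (a ladder).** Take $N=2n$ nodes, with two directed paths $a_1\to\dots\to a_n$ and $b_1\to\dots\to b_n$. Add the rungs $a_k\to b_k$ and the return link $b_n\to a_1$. Every node has at most three incident links.

The set $S=\{b_1,\dots,b_n\}$ has $|\partial S|=1$ and $|\partial S^c|=n$. On the other hand, the $n$ cycles that use one rung each cover all the links. Therefore

$$N/2-1\le B^*\le N/2+1.$$

Strong connectivity and bounded degree alone do not give scalability.

**Example VI.2 (Cayley digraphs).** A strongly connected Cayley digraph with $\nu$ generators is balanced, so $\nu+1$ scalars per packet suffice for every $N$.

Consider the $n\times n$ torus whose links all point right or up. A path from the head of a link back to its tail has at least $n-1$ links. Returning each residual along its own path thus needs packets of average length $\Omega(\sqrt N)$. OWL, with the rows and columns as cycles, needs three scalars.

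With equal covariances and uniform $\beta$, Proposition IV.4 gives $1-\rho$ of order $N^{-3}$. On the two-way torus, the corresponding gap for the expected error of a-CL has order $N^{-2}$ [1].

**Example VI.3 (a star).** Join a center to $\Delta$ leaves by links in both directions. This digraph is balanced, and taking $S$ to be the center gives $\kappa\ge\Delta$. Hence the bound $\Delta+1$ for balanced digraphs cannot be lowered by more than two. There is no conflict with the scalar packets of a-CL, which uses a preliminary exchange as in Remark III.4.

## VII. Conclusion

For linear time-invariant algorithms on strongly connected networks of bounded degree, the two-way links assumed in [1] can be replaced by bounded cut imbalance, and by nothing weaker. The length of the return paths enters our rate bound, but not the packet length or the memory. What cannot be retained in general, with bounded memory and arbitrary initialization, is the independence of the gains from the transmission probabilities.

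Two questions remain open. One is the exact dependence of $B^*$ on the degree in Theorem IV.6. The other is whether the factor $\ell^2$ in Proposition IV.4 can be reduced without longer packets or more memory.

## Appendix

### A. Proof of Lemma IV.1

A balanced digraph is a union of link-disjoint simple cycles, and each node lies on as many of them as it has listeners. This proves the second claim.

For the first we use Hoffman's theorem [10]. Give each arc of a digraph an integer lower bound and an upper bound that is no smaller and is an integer or infinite. An integer circulation within these bounds exists if and only if, for every node set $Z$, the lower bounds of the arcs entering $Z$ sum to at most the upper bounds of the arcs leaving $Z$.

Replace each node $i$ by an arc $i'\to i''$ with bounds $[0,f]$. Replace each link $j\to i$ by an arc $j''\to i'$ with bounds $[1,\infty)$. It suffices to check sets $Z$ that no arc of the second kind leaves. Put

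$$S=\{i:i'\in Z\},\qquad S_0=\{i\in S:i''\notin Z\}.$$

Then $\partial S\subseteq S_0$, and the upper bounds leaving $Z$ sum to $f|S_0|$.

An arc $j''\to i'$ entering $Z$ has $j\in S_0$ or $j\in\partial S^c$. The lower bounds entering $Z$ therefore sum to at most

$$\Delta(|S_0|+|\partial S^c|)\le\Delta(1+\kappa)|S_0|\le f|S_0|.$$

This includes the cases $S=\emptyset$ and $S=V$, in which $\partial S^c$ is empty. So an integer circulation exists, and its decomposition into simple cycles is the required family. ∎

### B. Proof of Lemma IV.3

We use induction on the order $n$ of $M$. The case $n=1$ is immediate. Write

$$M=\begin{bmatrix}M'&b\\a^T&m\end{bmatrix},\qquad\mu=m-a^T(M')^{-1}b>0,$$

and take $\Gamma',J',c'$ for $M'$.

Let $\Gamma=\operatorname{diag}(\Gamma',\varepsilon)$. Split $\xi=(\xi',\xi_n)$ and $T=\operatorname{diag}(T',T_{nn})$, and put $y=\xi'+(M')^{-1}b\,\xi_n$. Then

$$\dot\xi_n=-\varepsilon T_{nn}(\mu\xi_n+a^Ty),\qquad\dot y=-T'\Gamma'M'y+(M')^{-1}b\,\dot\xi_n.$$

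For $J=J'(y)+\xi_n^2$ this gives

$$\dot J\le-c'\|y\|^2-2\varepsilon\mu\xi_n^2+C\varepsilon\big(\|y\|^2+\|y\|\,|\xi_n|\big),$$

with $C$ independent of $\varepsilon$ and $T$. Since $C\|y\||\xi_n|\le\mu\xi_n^2+C^2\|y\|^2/(4\mu)$, the claim follows for a sufficiently small $\varepsilon>0$. ∎

### C. Proof of Lemma IV.5

Put $\zeta=Kp=K\delta-v$, and define

$$J_1=\frac{\|\delta\|^2}{\gamma}-\|v\|^2,\qquad J_2=\|\zeta\|^2-\gamma\|Kv\|^2,\qquad J_3=\frac{(\hat x-x^*)^TL(\hat x-x^*)}{\epsilon d}.$$

We take $J=J_1+6J_2+\frac12J_3$. We also use

$$\bar J=\frac{\|\delta\|^2}{\gamma}+6\|\zeta\|^2+\frac12J_3,\qquad Y^2=\|\delta\|^2+\|p\|^2+\frac{\|q\|^2+\|r\|^2}{d}.$$

Note that $\|A\|^2\le2d$, $\|L\|\le2d/R_{\min}$ and $\|D\|^2\le d$.

*Size of $J$.* Since $v=K\delta-\zeta$ and $\gamma\ell^2=\theta$,

$$\bar J-J=\|v\|^2+6\gamma\|Kv\|^2\le2\|v\|^2\le\frac{4\theta}{\gamma}\|\delta\|^2+4\|\zeta\|^2.$$

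Thus $\bar J/3\le J\le\bar J$. As $\|q\|^2\le\|L\|\epsilon dJ_3$, this proves the lower bound in the lemma.

For an upper bound, use $J_3\le\|q\|^2/(\epsilon d\lambda_2)$, $\|\zeta\|\le\ell\|p\|$ and $\epsilon\lambda_2\le\theta\gamma$. These give

$$J\le\bar J\le\frac{Y^2}{2\epsilon\lambda_2}. \tag{8}$$

*One iteration.* Let dots denote derivatives along $\dot\xi=(p,\gamma Uv,-\epsilon r)$. Let $\dot\xi^{(i)}$ agree with $\dot\xi$ on the variables owned by node $i$ and vanish elsewhere. A transmission by $i$ adds $h_i\dot\xi^{(i)}$ to $\xi$. Since $\beta_ih_i=\theta\beta_{\min}$ and $h_i\le\theta$,

$$\mathbb EJ(\xi^+)-J(\xi)\le\theta\beta_{\min}\Big[\dot J+\theta\sum_i\bar J(\dot\xi^{(i)})\Big]. \tag{9}$$

*The first-order term.* By (5) and (6),

$$\dot v=p-\dot\phi,\qquad\dot\delta=\gamma Uv-\dot\phi,\qquad\dot\zeta=\gamma KUv-p-UK\dot\phi.$$

Taking squared norms in $v+p=\delta+Uv$ gives

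$$2\langle\delta,Uv\rangle-2\langle v,p\rangle=\|p\|^2-\|\delta\|^2.$$

Also $2\langle\zeta,p\rangle=\|p\|^2$ by (6), and $K(U-I)=-I$. Therefore

$$\begin{aligned}
\dot J_1&=\|p\|^2-\|\delta\|^2-\tfrac2\gamma\langle\delta,\dot\phi\rangle+2\langle v,\dot\phi\rangle,\\
\dot J_2&=-\|p\|^2-2\gamma\langle\zeta,v\rangle-2\langle\zeta,UK\dot\phi\rangle+2\gamma\langle Kv,K\dot\phi\rangle,\\
\dot J_3&=\frac{\|D\delta\|^2-\|q\|^2-\|r\|^2}{d}\le\|\delta\|^2-\frac{\|q\|^2+\|r\|^2}{d}.
\end{aligned}$$

The squared norms contribute at most $-Y^2/2$ to $\dot J$. For the five inner products, use $v=K(\delta-p)$ and the bounds

$$\|\zeta\|\le\ell Y,\qquad\|v\|\le2\ell Y,\qquad\|\dot\phi\|\le\frac{\sqrt{2d}}{R_{\min}}\,\epsilon\|r\|\le\theta\gamma Y.$$

In the order displayed, and with their weights in $J$, they contribute at most $2\theta$, $4\theta^2$, $24\theta$, $12\theta^2$ and $24\theta^3$ times $Y^2$. Hence

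$$\dot J\le\big(-\tfrac12+27\theta\big)Y^2. \tag{10}$$

*The second-order term.* An increment $(u',g',x')$ of $\xi$ changes $\phi$ by a vector $\phi'$ with $\|\phi'\|\le\sqrt{2d}\,\|x'\|/R_{\min}$. It changes $\delta$ by $g'-\phi'$, and $\zeta$ by $Kg'-u'-UK\phi'$. Thus

$$\bar J(u',g',x')\le\frac2\gamma\big(\|g'\|^2+\|\phi'\|^2\big)+18\big(\ell^2\|g'\|^2+\|u'\|^2+\ell^2\|\phi'\|^2\big)+\frac{\|x'\|^2}{\epsilon R_{\min}}.$$

The increments $\dot\xi^{(i)}$ have disjoint supports. Summed over $i$, the quantities $\|u'\|^2$, $\|g'\|^2$, $\|x'\|^2$ and $\|\phi'\|^2$ are therefore at most $1$, $4\theta\gamma$, $\epsilon^2d$ and $\theta^2\gamma^2$ times $Y^2$, respectively. Using $\gamma\le\theta$, we obtain

$$\sum_i\bar J(\dot\xi^{(i)})\le\Big[8\theta+2\theta^3+18(4\theta^2+1+\theta^4)+\tfrac12\theta^2\Big]Y^2\le19Y^2. \tag{11}$$

Finally, $46\theta<1/4$. Combining (8)–(11),

$$\mathbb EJ(\xi^+)\le J(\xi)-\tfrac14\theta\beta_{\min}Y^2\le\big(1-\tfrac12\theta\beta_{\min}\epsilon\lambda_2\big)J(\xi)=\rho J(\xi).\qquad∎$$
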